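# Monte Carlo State Aggregation for Continuous-State POMDPs with an Unknown Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo planners for partially observable Markov decision processes (POMDPs) are meant to spare the user from discretizing a continuous state space. We show that simulation can recover, up to logarithmic factors, the error guarantee of a discretization that the planner is never shown. Consider a POMDP with finite action and observation sets $A$ and $O$, horizon $H$, and total reward in $[0,1]$. Suppose that its states fall into cells within which every policy's value varies by at most $\delta$, and that a state sampler hits each cell with probability at least $1/n$. Our algorithm is given $n$, $\delta$, the sampler, and a simulator that can restart from stored states. With high probability it finds a policy within $\tilde{\mathcal O}(H\delta)$ of optimal, using $\tilde{\mathcal O}(n^2|A||O|H/\delta^6)$ simulator calls. It needs no metric, features or densities. The loss $H\delta$ and the factor $n^2$ are both optimal in the worst case up to logarithmic factors, even for offline planners that are told the cells. The bounds count simulator calls; we do not obtain polynomial running time.

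## 1 Introduction

A robot's state is usually continuous, but the distinctions that matter for its task are often few. Finding those distinctions is a large part of the work of building a POMDP model.

Once they are found, the procedure is standard. We divide the state space into $n$ cells, pick a representative of each, and estimate a transition table with about $n^2$ entries per action and observation. If values vary by at most $\delta$ within a cell, solving this table loses $\mathcal O(H\delta)$ over $H$ steps. The difficulty lies in choosing the cells. A regular grid spends exponentially many of them on coordinates that may be irrelevant, and a better partition takes a careful analysis of the task.

Bai, Hsu, Lee and Ngo [2] proposed Monte Carlo Value Iteration (MCVI) to avoid this choice. MCVI evaluates policies by simulating them from sampled states. Its error bound, however, contains the $L_1$ covering radius of a finite set of beliefs in the whole belief space. On an infinite state space this radius equals 2, as point masses show, and the bound says nothing. Even on $n$ states, a small radius takes exponentially many beliefs. The authors also report that simulation dominates their running time, and they suggest grouping similar states as a remedy. This leaves a basic question. Can a planner that only simulates do as well as one that is handed a good discretization?

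This paper gives a positive answer in terms of simulator calls, provided that a state sampler hits every cell with probability at least $1/n$. Our algorithm, *Monte Carlo State Aggregation* (MCSA), never inspects a state. It only stores states and restarts the simulator from them. It loses $\tilde{\mathcal O}(H\delta)$ against all history-dependent policies, and its number of calls is nearly quadratic in $n$ and polynomial in the other parameters. The dynamics may be deterministic or discontinuous, and the observations need not be informative.

There are two main obstacles. First, the error must not grow polynomially with $n$. With $k$ relevant degrees of freedom, $n$ is about $\delta^{-k}$, so the error $\delta\sqrt n$ typical of linear approximation does not vanish when $k\ge2$. MCSA avoids it by classifying individual sampled states. Second, classifying one state can take $n$ tests, and a transition table needs about $n^2$ sampled states. MCSA avoids a cost of $n^3$ by classifying many states coarsely and only a few states finely.

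Section 2 gives the model and reviews earlier work. Section 3 presents MCSA and its analysis. Section 4 proves lower bounds, and Section 5 lists open questions.

## 2 Background

### 2.1 Preliminaries on POMDPs

The state space $S$ is any measurable space, and $A$ and $O$ are finite. A *simulator call* at $(s,a)$ returns an independent sample $(r,o,y)$ of the reward, the observation and the next state. The planner may call the simulator at any state that it has stored. It may also draw a state from a fixed distribution $\nu$, such as the uniform distribution on a configuration space. Such a draw counts as one call. Planning is offline: the policy that is returned sees only observations and makes no calls.

Rewards are nonnegative, and their sum over any run of at most $H$ steps is at most 1. Runs begin in a known state $s_0$. An initial belief is handled by a dummy first step, whose state is never re-entered and needs no cell. A discounted problem with rewards in $[0,1]$ also fits this model. At each step, end the run with probability $1-\gamma$, and pay that step's reward only in this event. This scales all values by $1-\gamma$, and truncation at $H$ steps then changes them by at most $\gamma^H$.

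A *plan* is a policy graph in the form of a tree of depth at most $H$. The empty plan has depth 0 and value 0. Any other plan $\sigma=(a,(\sigma_o)_{o\in O})$ takes action $a$ and, on observing $o$, continues with $\sigma_o$. Its α-function is

$$\alpha_\sigma(s)=\mathrm E\big[r+\alpha_{\sigma_o}(y)\mid s,a\big].\tag{1}$$

We write $V(\pi)=\alpha_\pi(s_0)$ and $V^*=\max_\pi V(\pi)$. The *loss* of $\pi$ is $V^*-V(\pi)$. We compare states by the pseudometric

$$d(s,s')=\max\{|\alpha_\sigma(s)-\alpha_\sigma(s')| : \sigma\text{ has depth less than }H\},$$

which is unknown to the planner. The notation $\tilde{\mathcal O}$ hides powers of $\log(n|A||O|H/\delta\tau)$, where $\tau$ is the failure probability.

### 2.2 Related Work

Finite approximations of continuous POMDPs are well understood when the model is regular in a known metric [12, 20]. Point-based planning is efficient when the model is explicit and the reachable beliefs have a small cover [10]. Polynomial sample bounds also hold for finite POMDPs whose state labels are revealed during training [17]. In all these settings the planner can tell which states are alike. Trajectory trees [13] and sparse particle trees [18] need no such knowledge, but their size is exponential in the horizon. Behavioral distances related to $d$ appear in [6].

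The closest work is that of Krishnamurthy, Li and Sekhari [15], who use the same kind of access under the name *hybrid resets*. They treat block MDPs, in which states with the same hidden label have identical dynamics. Their algorithm identifies sampled states by running test policies, and it refines a tabular model when a prediction fails. MCSA shares this outline. Their bound is polynomial in the number of labels and in the logarithm of the size of a policy class. For all history-dependent policies, that logarithm is exponential in $H$. We allow approximate cells, compete with all such policies, and obtain the optimal exponent of $n$.

Approximate structure can be much harder to use than exact structure. With $n$ linear features, an error $\delta$ may be amplified to about $\delta\sqrt n$ unless the number of samples is very large [4, 16]. Section 4.3 shows that a similar amplification occurs here if cells are replaced by mixtures of states.

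Several of our tools are borrowed. Growing a classification tree from counterexamples comes from automata learning [1, 14], and checking only the currently best solution is the idea of lazy roadmaps [3]. Lemma 1 adapts Indyk's separator argument for nearest neighbors in $\ell_\infty$ [11]. Lemma 2 uses a multilevel Monte Carlo sum [7, 9]. The reuse of samples follows work on multiplicative weights and holdout sets [5, 8]. The new step is a hierarchy of trees in which the cost of classifying a state is inversely proportional to the number of states that must be classified.

## 3 Monte Carlo State Aggregation

### 3.1 Discretizations and Clearance

An *$(n,\delta)$-discretization* is a partition of $S$ into measurable cells, each of $d$-diameter at most $\delta$ and $\nu$-probability at least $1/n$.

For example, suppose that all α-functions are $L$-Lipschitz, in the maximum norm, in some unknown feature $\psi(s)\in[0,1]^k$. Suppose also that $\psi$ has density at least $c$ under $\nu$. A grid in $\psi$ then gives $n=\lceil L/\delta\rceil^k/c$, whatever the dimension of $S$.

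We need the cells only where a good plan goes. Call a state $y$ *covered* if $\nu\{x:d(x,y)\le\delta\}\ge1/n$. Call a pair $(s,a)$ *clear* if its next state is covered with probability at least $1-\delta$. A *displacement* is a measurable map $\phi:S\to S$ with $d(y,\phi(y))\le\delta$ for all $y$. A plan *has clearance* if, for every displacement $\phi$, it almost surely uses only clear pairs when it is run from $s_0$ with each new state $y$ replaced by $\phi(y)$. If an $(n,\delta)$-discretization exists, then every state is covered and every plan has clearance.

Let $N=2^I$ be the least power of two with $N\ge4$ and $N\ge2+n\ln(2N|A|/\delta\tau)$. Thus $N=\tilde{\mathcal O}(n)$.

**Theorem 1.** *Let $n\ge1$, $0<\delta\le1/H$ and $\tau\in(0,1)$. For every POMDP and sampler as in Section 2.1,* MCSA$(n,\delta,\tau)$ *makes*

$$\tilde{\mathcal O}\big(n^2|A||O|H/\delta^6\big)$$

*simulator calls. With probability at least $1-\tau$, it returns a plan $\pi$ such that*

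$$V(\pi)\ge V(\pi^\circ)-\mathcal O(H\delta\log^2N\,\log\log N)$$

*for every plan $\pi^\circ$ that has clearance. In particular, if an $(n,\delta)$-discretization exists, this holds with $V^*$ in place of $V(\pi^\circ)$.*

For comparison, estimating the table of a known discretization takes $\tilde{\mathcal O}(n^2|A||O|/\delta^2)$ calls and guarantees loss $\mathcal O(H\delta)$. Not knowing the cells therefore costs at most logarithmic factors in the loss bound and $\tilde{\mathcal O}(H/\delta^4)$ in the number of calls.

We fix the parameters

$$\kappa=I\lceil\log_2I\rceil,\qquad \Delta=6\kappa\delta,\qquad \eta=3I\Delta,\qquad \Lambda=\ln\frac{N|A||O|H}{\delta\tau},\qquad \beta=e^{-c_1\Lambda},$$

where $c_1$ is a large absolute constant. Note that $\Delta\ge12\delta$ and $\eta\ge72\delta$.

An *estimate* $\tilde\alpha_\sigma(s)$ is the mean total reward of $\lceil\ln(2/\beta)/\delta^2\rceil$ simulations of $\sigma$ from $s$. It lies in $[0,1]$ and costs $\tilde{\mathcal O}(H/\delta^2)$ calls. By Hoeffding's inequality, it is *accurate*, meaning within $\delta$ of $\alpha_\sigma(s)$, with probability at least $1-\beta$.

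MCSA works with $N$ *milestones*: $x_1=s_0$ and independent draws $x_2,\dots,x_N$ from $\nu$. The *companion* of a state $y$ is the least $j$ with $d(y,x_j)\le\delta$, if there is one. Companions are used only in the analysis.

### 3.2 Classification Trees

MCSA maintains $I$ binary trees. Each node holds a nonempty subset of $[N]=\{1,\dots,N\}$, its candidate companions. Initially each tree is a single leaf holding $[N]$.

An internal node $C$ also holds a *test*. This consists of a plan $\sigma$ of depth less than $H$, the stored vector $f(j)=\tilde\alpha_\sigma(x_j)$, and a threshold $\theta$. The children of $C$ hold

$$C^+=\{j\in C:f(j)>\theta-3\delta\},\qquad C^-=\{j\in C:f(j)\le\theta+3\delta\}.$$

To *route* a state $y$, we send it to $C^+$ if $\tilde\alpha_\sigma(y)>\theta$ and to $C^-$ otherwise. A test may instead use $-f$ and $-\tilde\alpha_\sigma(y)$ throughout.

If $y$ has companion $j$ and the estimates involved are accurate, then $|\tilde\alpha_\sigma(y)-f(j)|\le3\delta$. Hence $y$ reaches a leaf that contains $j$. The price of this property is that children overlap, and we must keep the overlap from accumulating.

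For $f\in[0,1]^N$, let $\mathrm{med}_Cf$ be the lower median of $f$ on $C$. A member $j\in C$ is an *outlier* if $|f(j)-\mathrm{med}_Cf|>\Delta$. We call $f$ *tame* if, for each $i$, every leaf $C$ of tree $i$ has fewer than $2^{-i}|C|$ outliers. In particular, a tame vector has no outliers in tree $I$.

**Lemma 1.** *Let $p=1+1/I$. If $f$ has at least $2^{-i}|C|$ outliers in a leaf $C$, then some test using $f$ or $-f$ has nonempty children with*

$$|C^\pm|\le(1-2^{-i-1})|C|\qquad\text{and}\qquad |C^+|^p+|C^-|^p\le|C|^p.$$

*If tree $i$ grows only by such splits, its depth is at most $2^{i+1}\ln N$, and the sizes of its leaves sum to at most $2N$.*

*Proof.* Let $\mu=\mathrm{med}_Cf$. After negating $f$ and $\mu$ if necessary, at least half of the outliers lie above $\mu$. Let $v_k$ be the fraction of $C$ on which $f>\mu+6k\delta$. Then $v_0\le1/2$ and $v_\kappa\ge\max(2^{-i-1},1/N)$.

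Since $p^I\ge2$, we have $p^\kappa\ge I$. If $v_{k+1}<v_k^p$ held for all $k<\kappa$, we would get $v_\kappa<2^{-p^\kappa}\le1/N$. So some $k<\kappa$ has $v_k^p\le v_{k+1}$. Take $\theta=\mu+(6k+3)\delta$. The children have relative sizes $v_k$ and $1-v_{k+1}$. Both are positive and at most $1-2^{-i-1}$, and

$$v_k^p+(1-v_{k+1})^p\le v_{k+1}+(1-v_{k+1})=1.$$

The bound on each child's size gives the depth bound. The bound on the $p$th powers gives $\sum_C|C|\le\sum_C|C|^p\le N^p=2N$, where the sums run over leaves. □

Thus any estimated α-vector that is not tame lets us split a leaf, and there are fewer than $2NI$ splits in total.

### 3.3 Multilevel Backup

A *row* is a pair $(j,a)$ of a milestone and an action. For a fixed row, let $w^*(o,j')$ be the probability that a call at $(x_j,a)$ yields observation $o$ and a next state with companion $j'$. The row is *good* if the next state lacks a companion with probability at most $2\delta$.

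For an array $F=(f_o)_{o\in O}$ of vectors in $[0,1]^N$, write

$$\langle w,F\rangle=\sum_{o,j'}w(o,j')f_o(j').$$

Call $F$ tame if every $f_o$ is tame. A backup at this row needs $\langle w^*,F\rangle$. We estimate this quantity for all tame arrays at once, at a cost nearly linear in $N$.

A *particle* is a sampled outcome $z=(o,y)$ of the row. We regard it as carrying its own independent estimates $\tilde\alpha_\sigma(y)$, each computed only when routing requires it. Put $u_i=2^{1-i}N|O|$. A *batch* consists of independent samples $Y_1,\dots,Y_I$ of particles, with

$$|Y_i|=\lceil c_2u_{i-1}\Lambda/\delta^2\rceil,$$

where the constant $c_2$ is large in terms of $c_1$. Let $\varphi_0(z)=0$. For $i\ge1$, let $\varphi_i(z)$ be the median of $f_o$ on the leaf that $y$ reaches in tree $i$. Define

$$\mathrm{Est}(F)=\sum_{i=1}^I\frac1{|Y_i|}\sum_{z\in Y_i}\big(\varphi_i(z)-\varphi_{i-1}(z)\big).\tag{2}$$

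Particles in $Y_i$ are routed only through tree $i$ and, if $i>1$, tree $i-1$. When a leaf is split, its particles move down one level. By Lemma 1, a batch therefore needs at most $\sum_i|Y_i|\,2^{i+2}\ln N=\tilde{\mathcal O}(N|O|/\delta^2)$ estimates over its whole life. Its total cost is

$$\tilde{\mathcal O}(N|O|H/\delta^4)\text{ calls}.\tag{3}$$

Once the particles are routed, evaluating (2) for any $F$ takes no further calls.

**Lemma 2.** *Fix the milestones, a good row, and trees grown as in Lemma 1 whose stored vectors are accurate. With probability at least $1-\beta$, an independent batch satisfies*

$$|\mathrm{Est}(F)-\langle w^*,F\rangle|\le\eta\quad\text{for every tame }F.$$

*Proof.* Call a particle *faithful* if it has a companion and, in every tree, would reach a leaf that contains this companion. The trees hold fewer than $2NI$ tests. So a particle has a companion but is unfaithful with probability at most $2NI\beta\le\delta$. In all, it is unfaithful with probability at most $3\delta$.

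First, we rewrite (2) in terms of sparse functions. For a faithful particle $z=(o,y)$ with companion $j$, put $g_0(z)=f_o(j)$. For $i\ge1$, put $g_i(z)=f_o(j)-\varphi_i(z)$ if $j$ is an outlier of $f_o$ in the leaf reached in tree $i$, and $g_i(z)=0$ otherwise. On unfaithful particles, let every $g_i$ vanish.

Tameness gives $g_I=0$, so

$$\sum_{i=1}^I\mathrm E(g_{i-1}-g_i)=\mathrm Eg_0,\qquad|\mathrm Eg_0-\langle w^*,F\rangle|\le\delta.\tag{4}$$

On faithful particles, $|f_o(j)-\varphi_i-g_i|\le\Delta$ for all $i\ge0$. Hence

$$|(\varphi_i-\varphi_{i-1})-(g_{i-1}-g_i)|\le2\Delta+\mathbf 1\{z\text{ is unfaithful}\}.\tag{5}$$

Next, we bound the sampling error uniformly in $F$. On faithful particles, $g_i$ depends only on the triple formed by the observation, the leaf in tree $i$ and the companion. For $i=0$, use the single leaf $[N]$. Neither this triple nor faithfulness depends on $F$.

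By Lemma 1 there are at most $2N|O|$ triples. By Lemma 1 and tameness, $g_i$ is nonzero on at most $u_i$ of them, and its values lie in $[-1,1]$. Rounding toward zero to multiples of $\delta$ places every possible $g_i$ within $\delta$ of a fixed family of at most

$$(6N|O|/\delta)^{u_i}\le e^{3u_i\Lambda}$$

functions.

Apply Hoeffding's inequality on $Y_i$ to the families for $g_{i-1}$ and $g_i$, and to the indicator of unfaithfulness. For large $c_2$, with probability at least $1-\beta$, all these sample means are within $\delta$ of their expectations, for all $i$. The means of $g_{i-1}$ and $g_i$ on $Y_i$ then err by at most $3\delta$ each, and at most a fraction $4\delta$ of $Y_i$ is unfaithful. With (4) and (5), this gives

$$|\mathrm{Est}(F)-\langle w^*,F\rangle|\le I(2\Delta+10\delta)+\delta\le\eta.\qquad\square$$

### 3.4 Algorithm

Two issues remain. Lemma 2 needs a batch that is independent of the trees, but we cannot afford a new batch after every split. We must also find useful tests among a vast number of plans.

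**Reusing batches.** Each row keeps a probability vector $w$ on $(O\times[N])\cup\{\bot\}$, initially uniform. The outcome $\bot$ ends the run and has value 0. We extend $w^*$ by giving its missing mass to $\bot$.

The row's batch *objects* if some tame $F$ has $|\mathrm{Est}(F)-\langle w,F\rangle|>2\eta$. In that case, let $\xi$ be the sign of $\mathrm{Est}(F)-\langle w,F\rangle$. We set

$$w(o,j)\leftarrow w(o,j)\,e^{\xi\eta f_o(j)},\tag{6}$$

renormalize, and replace the batch. A batch thus has no influence on the algorithm until it objects. Put $U=\lceil2\ln(N|O|+1)/\eta^2\rceil$. A row is *discarded* at its $(U+1)$st objection, and it is *live* until it is discarded.

**Finding tests.** Let $\hat R(j,a)$ be an estimate of the row's immediate reward. An *admissible model* is a finite POMDP on the milestones, with rows as follows:

- A live row has reward $\hat R(j,a)$ and any outcome distribution $w'$ such that $|\langle w'-w,F\rangle|\le3\eta$ for all tame $F$.
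- A discarded row has reward 0 and outcome $\bot$. We reset its $\hat R$ to 0.

A run of a plan in such a model makes at most $H$ *visits* $(j,\sigma)$, where $j$ is the current milestone and $\sigma=(a,(\sigma_o))$ is the remaining plan. Let $F_\sigma$ be the array with entries $\alpha_{\sigma_o}(x_{j'})$. The *residual* of the visit is

$$e(j,\sigma)=\hat R(j,a)+\langle w'_{j,a},F_\sigma\rangle-\alpha_\sigma(x_j).$$

Always $|e|\le2$. Replacing $F_\sigma$ and $\alpha_\sigma(x_j)$ by estimates $\tilde F_\sigma$ and $\tilde\alpha_\sigma(x_j)$ gives the estimated residual $\tilde e(j,\sigma)$.

Let $\hat V(\pi)$ be the value of $\pi$ in the model, starting from milestone 1. Subtracting $\alpha_\sigma(x_j)$ from the model's version of (1) and unrolling gives

$$\hat V(\pi)-V(\pi)=\mathrm E\Big[\sum_{\text{visits}}e(j,\sigma)\Big],\tag{7}$$

where the expectation is over runs in the model.

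**Algorithm 1** MCSA$(n,\delta,\tau)$

1. Draw the milestones and initialize the trees. For each row, compute $\hat R$, initialize $w$, and draw a batch.
2. For each live row, route its batch to the current leaves. Process objections, routing each new batch in turn, until there is no objection or the row is discarded.
3. Choose a plan $\pi$ and an admissible model that maximize $\hat V(\pi)$.
4. Draw $J=\lceil\ln(1/\beta)/\delta\rceil$ runs of $\pi$ in that model. For each visit $(j,\sigma)$, compute fresh estimates $\tilde F_\sigma$ and $\tilde\alpha_\sigma(x_j)$.
5. If a vector in some $\tilde F_\sigma$ is not tame, use it to split one leaf as in Lemma 1, and go to step 2.
6. Otherwise, if some visit has $\tilde e>7\eta$, discard its row and go to step 2.
7. Otherwise, return $\pi$.

The maximum in step 3 exists, since there are finitely many plans and the admissible models form a nonempty compact set. We call one pass through steps 2–7 a *round*.

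*Proof (Theorem 1).* First, we count calls. Every round but the last splits a leaf or discards a live row, because discarded rows have $\tilde e\le0$. So there are at most $T=2NI+N|A|+1$ rounds.

Step 4 needs at most $JH(N|O|+1)$ estimates per round, which amounts to $\tilde{\mathcal O}(N^2|A||O|H^2/\delta^3)$ calls overall. There are at most $N|A|(U+1)=\tilde{\mathcal O}(N|A|/\delta^2)$ batches. By (3), they cost $\tilde{\mathcal O}(N^2|A||O|H/\delta^6)$ calls. Since $H\le1/\delta$, this is the dominant term. None of these counts uses any assumption on the POMDP.

Next, we show that the following four events hold together with probability at least $1-\tau$.

*(E1) Every row $(j,a)$ for which $(x_j,a)$ is clear is good.* We call such rows clear. Given $x_j$, at least $N-2$ other milestones are independent draws from $\nu$. A covered state therefore lacks a companion with probability at most $e^{-(N-2)/n}$. Consider the probability that the row assigns to covered states without a companion. By Fubini's theorem and Markov's inequality, it exceeds $\delta$ with probability at most $e^{-(N-2)/n}/\delta$. A union bound over the rows and the choice of $N$ show that (E1) fails with probability at most $\tau/2$.

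*(E2) All estimates made at milestones in steps 1 and 4 are accurate.* Each fails with conditional probability at most $\beta$.

*(E3) The conclusion of Lemma 2 holds whenever a batch of a good row is consulted.* Condition on the milestones. Label each potential batch by its row and serial number, and give it its own independent source of randomness. Fix one label, and consider the modified execution in which this batch is ignored and deemed never to object. That execution has at most $T$ rounds, and its trees are independent of the batch. By Lemma 2, the probability that in one of its rounds the stored vectors are accurate but the conclusion fails is at most $T\beta$. The true execution has the same trees up to and including the batch's first objection, after which the batch is not used. So this label violates (E3) while (E2) holds with probability at most $T\beta$.

*(E4) In each round, if a run in the chosen model contains a visit with $e>8\eta$ with probability more than $\delta$, then one of the $J$ sampled runs contains such a visit.* This fails with probability at most $(1-\delta)^J\le\beta$ per round.

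The failure probabilities for (E2)–(E4) sum to $\beta$ times a fixed polynomial in $N|A||O|H/\delta$. This is at most $\tau/2$ for large $c_1$. Assume from now on that all four events hold.

We now show that no clear row is discarded. By (E1) and (E3), an objection at a clear row implies $\xi\langle w^*-w,F\rangle>\eta$. By Hoeffding's lemma, update (6) lowers $\mathrm{KL}(w^*\|w)$ by

$$\xi\eta\langle w^*,F\rangle-\ln\mathrm E_we^{\xi\eta F}\ \ge\ \xi\eta\langle w^*-w,F\rangle-\eta^2/8\ \ge\ 7\eta^2/8.$$

The divergence starts at no more than $\ln(N|O|+1)$, so there are at most $U$ objections.

After step 2 the batch does not object, and so $|\langle w^*-w,F\rangle|\le3\eta$ for all tame $F$. Thus $w^*$ is an admissible choice for the row, and every admissible $w'$ satisfies

$$|\langle w'-w^*,F\rangle|\le6\eta\quad\text{for all tame }F.\tag{8}$$

Let $e^*$ denote the residual computed with $w^*$. Replacing a next state by its companion changes its value by at most $\delta$. States without a companion contribute at most $2\delta$, and $\hat R$ errs by at most $\delta$. So (1) gives

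$$|e^*(j,\sigma)|\le4\delta\tag{9}$$

at every clear row. If $\tilde F_\sigma$ is tame, then (8), (9) and (E2) give

$$|\tilde e(j,\sigma)|\le6\eta+6\delta\le7\eta.\tag{10}$$

Hence step 6 does not discard a clear row either.

Finally, consider the last round, and let $\pi^\circ$ have clearance. Take the admissible model that uses $w^*$ at clear rows and $w$ at the other live rows. Let $\phi$ send each state to its companion milestone, and let it fix the states that have none. This is a displacement. As long as it uses clear rows, the model's run of $\pi^\circ$ has the law of the displaced run, stopped at the first state without a companion. By clearance, it uses only clear rows. By (7) and (9), its value is at least $V(\pi^\circ)-4H\delta$. The pair chosen in step 3 therefore has

$$\hat V(\pi)\ge V(\pi^\circ)-4H\delta.$$

Every sampled visit in the last round has $e\le\tilde e+2\delta\le8\eta$. By (E4) and (7),

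$$\hat V(\pi)-V(\pi)\le8H\eta+2H\delta.$$

Together these give $V(\pi)\ge V(\pi^\circ)-9H\eta$, where $\eta=18I^2\lceil\log_2I\rceil\delta$. □

### 3.5 Discrete Models and Continuous Observations

A small change makes MCSA return a discrete model that is accurate for every plan. Any solver for finite POMDPs can then be applied to it.

**Theorem 2.** *In the setting of Theorem 1, suppose that every pair is clear, as it is when an $(n,\delta)$-discretization exists. With the same bound on simulator calls, one can construct a POMDP with $N+1$ states, and with observations attached to transitions, such that with probability at least $1-\tau$,*

$$|\hat V(\pi)-V(\pi)|\le17H\eta\quad\text{for every plan }\pi.$$

*Proof.* In step 3, choose a plan and two admissible models so as to maximize the difference between the plan's two values. In step 4, draw $J$ runs in each model. In step 7, return the model given by the current vectors $w$. State (E4) for both models, with $|e|$ in place of $e$.

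As before, no row is discarded. In the last round, (10) shows that all sampled visits have $|e|\le8\eta$. Both values of the chosen plan are thus within $H(8\eta+2\delta)$ of its true value. By maximality, any two admissible models differ by at most $H(16\eta+4\delta)$ on any plan. The models given by $w$ and by $w^*$ are both admissible, and the latter errs by at most $4H\delta$ by (7) and (9). □

Now let $O$ be any measurable space. Fix a finite family $\mathcal C$ of classifiers $c:O\to\{1,\dots,K\}$. Restrict attention to plans in which each node chooses some $c\in\mathcal C$ and branches on $c(o)$. Define $d$, clearance and $V^*$ using these plans.

**Corollary 1.** *For these plans, Theorem 1 holds with $K+\ln|\mathcal C|$ in place of $|O|$.*

*Proof.* Make this substitution in $\Lambda$ and in the batch sizes. An array now consists of a classifier $c$ and $K$ vectors, and it has entries $f_{c(o)}(j)$. In the proof of Lemma 2, use $c(o)$ in place of $o$ and take a union bound over $c$. This shows that (2) estimates the population mean of every tame array.

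To keep the row vectors finite, draw in advance a separate list of $M=|Y_1|$ outcomes for each row. Index $w$ by $\bot$ and by pairs of a list entry and a milestone, where an entry stands for its observation. Use $M$ in place of $|O|$ in $U$. Let $w^*$ give mass $1/M$ to each entry paired with its companion, and the remaining mass to $\bot$.

The rounding argument for $g_0$ shows that, with probability at least $1-\beta$, $\langle w^*,F\rangle$ is within $3\delta$ of the population mean for every array $F$. This adds $3\delta$ to the errors in Lemma 2 and (9), which the slack in $\eta$ absorbs. Almost surely, for every $c$, each pair of a class $c(o)$ and a companion that occurs on the list has positive probability. So a plan with clearance still uses only clear rows under $w^*$. The rest of the proof is unchanged. □

## 4 Lower Bounds

We give three examples, each with two actions and at most two observations. In all of them the planner may read the names of states and knows the whole construction except for a uniformly random secret. We bound the loss averaged over the secret, so the same bound holds for some fixed secret.

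### 4.1 Number of Calls

**Theorem 3.** *For infinitely many $n$, there is a family of POMDPs with $H=\mathcal O(\log n)$ and a known $(n,0)$-discretization on which expected loss below $1/4$ requires $\Omega(n^2/\log^2n)$ calls.*

*Proof.* Let $k=2^\ell$, and let the secret be a matrix $Z\in\{0,1\}^{k\times k}$. The first step draws a uniform index $i$, and the next $\ell$ observations spell it out. The following step draws a uniform index $j$ and moves to a state that records $j$ and $Z_{ij}$, but not $i$. The next $\ell$ observations spell out $j$. The last action earns 1 if it equals $Z_{ij}$.

With step counters, the start state and a final state, there are $n=3k(\ell+1)+2$ states. Take singleton cells and uniform $\nu$. Clearly $V^*=1$.

A call reveals at most one entry of $Z$, and the other entries remain uniform. After $Q$ calls, the returned plan has expected value at most $1/2+Q/(2k^2)$. Loss below $1/4$ therefore needs $Q>k^2/2$. □

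On this family, Theorem 1 with an inverse polylogarithmic $\delta$ achieves any small constant loss with $\tilde{\mathcal O}(n^2)$ calls.

### 4.2 Loss

**Theorem 4.** *Let $\delta\le1/H$ and $\ell=\lceil\log_2(2Q+2)\rceil\le H$. There is a family of POMDPs with a known $(H+1,\delta)$-discretization on which every planner making at most $Q$ calls has expected loss at least $H\delta/(4\ell)$.*

*Proof.* There is a single observation. Divide the first $m\ell$ steps into $m=\lfloor H/\ell\rfloor$ blocks, each with its own secret word in $\{0,1\}^\ell$. A state records the time and the actions taken so far in the current block. A block pays $\delta$ at its end if its actions spell its word.

Two states with the same time differ only in the reward of the current block. So the $H+1$ times define cells of diameter at most $\delta$. Let $\nu$ choose a cell uniformly and then a state in it uniformly.

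A call checks at most one guess, and the returned plan makes one more guess per block. Each block therefore pays with probability at most $(Q+1)2^{-\ell}\le1/2$. Since $V^*=m\delta$, the expected loss is at least $m\delta/2\ge H\delta/(4\ell)$. □

### 4.3 Mixtures in Place of Cells

It is natural to ask whether each state need only resemble a *belief* over sampled states. This weaker condition is not enough.

**Theorem 5.** *For every $H$ and $\delta\in(0,1)$, there is a family of POMDPs with the following properties. The sampler $\nu$ is uniform on $n=\mathcal O(H^2/\delta^2)$ states. Every state $s$ has a distribution $b_s$ on those states such that $|\alpha_\sigma(s)-\mathrm E_{x\sim b_s}\alpha_\sigma(x)|\le\delta$ for all plans $\sigma$. Yet every planner making fewer than $2^{H-1}$ calls has expected loss at least $1/4$.*

*Proof.* Let $m=\lceil(H+1)/\delta^2\rceil$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_m\in\{0,1\}^H$ such that every nonzero vector is orthogonal, modulo 2, to a fraction $1/2\pm\delta$ of them.

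There is a single observation. The sampled states are the triples $(t,i,z)$ with $0\le t\le H$, $1\le i\le m$ and $z\in\{0,1\}$. For $t<H$, action $a$ leads to $(t+1,i,z\oplus av_{i,t+1})$. Arriving at time $H$ pays 1 if the last coordinate is then 0.

The other states are the binary words of length at most $H$, and $s_0$ is the empty word. An action appends itself to the word. Reaching length $H$ pays 1 if the word equals a secret $q\in\{0,1\}^H$, and $1/2$ otherwise. All states at time or length $H$ are absorbing and pay nothing further, so they all have the same values.

Consider a word of length $t<H$. If it is not a prefix of $q$, it has the same values as the even mixture of $(t,1,0)$ and $(t,1,1)$. If it is a prefix of $q$, take the uniform mixture over $i$ of the states $(t,i,\bigoplus_{h>t}v_{i,h}q_h)$. This mixture has value 1 under the correct continuation and $1/2\pm\delta$ under any other full continuation. Shorter plans earn 0 from both the word and the mixture.

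Calls at the sampled states do not depend on $q$, and any other call checks at most one guess. So the returned plan spells $q$ with probability at most $1/2$, and otherwise it loses at least $1/2$. □

### 4.4 Discussion

Take $\delta=H^{-c}$ in Theorem 5, with $c$ a large constant. It follows that under the mixture condition, polynomially many calls cannot guarantee loss $\delta\cdot\mathrm{poly}(H,\log n)$. Theorem 1 therefore uses more than the fact that the α-functions lie near a low-dimensional space.

The word states of that example also show that some condition on the sampler is needed. They fall into at most $2(H+1)$ cells of diameter 0, yet planning among them takes exponentially many calls when the sampler misses the prefixes of the secret.

Our comparison is with the worst-case guarantee of a discretization. A particular hand-built model may perform better than that guarantee.

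## 5 Conclusion

We have shown that a planner can benefit from a good discretization without being told what it is. Given a restartable simulator and a sampler that hits each cell with probability at least $1/n$, MCSA achieves loss $\tilde{\mathcal O}(H\delta)$ with a number of calls nearly quadratic in $n$. Up to logarithmic factors, neither this loss nor this dependence on $n$ can be improved, even when the cells are known.

Several questions remain. First, the factor $\delta^{-6}$ is unlikely to be optimal. Second, the search for objections and the optimization in step 3 make no simulator calls, but we have no efficient way to carry them out. Some computational hardness is inherited from finite POMDPs [19]. Still, it would be useful to obtain the same guarantees with a standard point-based solver as the only expensive component. Finally, Corollary 1 fixes a family of observation classifiers in advance. It is open whether observations and actions can be aggregated automatically at a similar cost.
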